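# Exact Straggler Tolerance of Deterministic Learning in Parameter-Server Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient coding lets a parameter server network ignore $s$ slow workers when every data partition is stored on $d\ge s+1$ of them. With fewer copies, different servers may see different data, yet they must still end with the same model. In this paper we determine when they can do so without waiting for the stragglers. Suppose that $s$ workers and $t$ servers, though not all servers, may straggle in each round, and let $r=\min\{t,\lfloor s/d\rfloor\}$. For compact loss classes that satisfy a mild regularity condition, the best worst-case error of deterministic protocols equals the error of the best *continuous* choice of solutions over the worst $r$-parameter family of losses. This holds in the limit of tight consensus, small data noise and a small straggling fraction of the data, with no restriction on messages or computation.

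We then evaluate this error. It is zero for convex losses. For some smooth nonconvex losses it equals the error of a global maximizer as soon as $r\ge1$. If the loss is convex in the prediction, an ensemble of $r+1$ models matches the best single model for any continuous architecture, and $r$ models do not suffice in general. In high enough input dimension, we find the exact error of low-rank factorization of a projector. We also show that a two-layer ReLU network with Gaussian inputs and unit output weights can learn $q\ge2$ orthonormal teacher neurons if and only if its width is at least $q+r$.

## I. Introduction

Large learning problems are commonly solved by splitting the data among workers and letting servers aggregate the results. Slow or disconnected nodes, called stragglers, then set the pace of the computation. Tandon et al. [1] showed that the exact gradient can be recovered despite $s$ straggling workers if each partition is stored on $s+1$ workers, and that this many copies are necessary. Since that is expensive, later works tolerate more stragglers by accepting a small error in the objective [2], [3].

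Atallah, Rahnavard and Enyioha [4] considered a network with several servers. Each server decodes a partition from its own group of workers, uses stale or incomplete information when the code's threshold is exceeded, and averages its estimate with those of the other servers. Their aim is that all servers reach one minimizer under time-varying connections and bounded delays, with more stragglers than the code allows. Their analysis is for convex losses. It uses mixing weights whose rows sum to less than one, which pulls the estimates toward the origin, so we do not rely on its convergence statements.

This architecture raises a question that a single server does not. Below the coding threshold, all servers decode the same gradient and remain identical. Above it, they see slightly different objectives and must nevertheless agree. For nonconvex losses, El-Mhamdi et al. [5] obtain agreement and approximate stationarity in expectation, by returning an iterate chosen with a common random seed. Attiya and Schiller [6] also give guarantees in expectation, and prove an impossibility result for networks that can split in two. These works do not determine which problems can be solved in every execution, or how the answer depends on replication.

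The closest tools come from distributed computing. Exact consensus is impossible under asynchronous crashes or moving link failures [7], [8], while approximate agreement is possible [9]. Solvability of finite tasks has a topological description [10]. In particular, a colorless task is solvable with $t$ crashes exactly when a suitable continuous map exists on the $t$-skeleton of its input complex; see [11], which also treats correlated failures. Consensus is also known to become solvable when the input vectors form an error-correcting code [12]. Our characterization follows this line of thought. It concerns replicated real-valued data that may differ arbitrarily little between partitions, and it yields the exact optimization error.

We show that the network affects this error only through the integer
$$r=\min\{t,\lfloor s/d\rfloor\},\tag{1}$$
where $t$ bounds the straggling servers and $d$ is the number of copies of a partition. Each problem has a *selection error* $\epsilon_r$, defined through continuous families of solutions. Any error above $\epsilon_r$ is attainable in time independent of the delay bound, provided the noise and the straggling fraction of the data are small. No error below it is attainable with tight consensus before the delay bound expires (Theorem 1).

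Evaluating $\epsilon_r$ shows that model size can replace data replication. For $t\ge h$, ensembles of $h$ models suffice for all continuous architectures with losses convex in the prediction exactly when
$$h\,d\ge s+1 \tag{2}$$
(Theorem 3). The case $h=1$ is the threshold of [1]. That threshold is therefore necessary for general nonconvex learning with straggling servers, even when only an approximate solution is wanted. For the factorization and ReLU models of Theorems 2 and 4, each additional column or neuron buys exactly $d$ more straggling workers, until $t$ becomes the smaller term in (1).

All results are worst-case and information-theoretic. Our protocol need not be computationally efficient. Our lower bound excludes deterministic and error-free randomized protocols, but not those that fail with small probability.

## II. Problem Setup and Background

A network of $n$ servers and $m$ workers is to solve
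$$\min_{x\in X} f(x),\qquad f=\frac1p\sum_{j=1}^p f^{(j)},\tag{3}$$
where $X\subset\mathbb R^N$ is compact and convex and $f^{(j)}$ is the loss of partition $j$. The losses belong to a known set $\mathcal L$ in $C(X)$ or $C^1(X)$, whose norm we write $\|\cdot\|$.

A known subset $\mathcal M\subseteq\mathcal L$ describes the noiseless objectives. An instance is *$\eta$-admissible* if $\operatorname{dist}(f,\mathcal M)\le\eta$. The individual partitions may be far from $\mathcal M$ and from each other, and $\mathcal M=\mathcal L$ is allowed. The quality of a point is measured by a residual $\rho(f,x)\ge0$, which is $f(x)-\min_X f$ unless stated otherwise.

Each worker stores an arbitrary function of the partitions assigned to it. Servers hold no data. The network has a global clock. In each round every node may send any message to any other node, and then updates its state from the messages delivered to it. After a fixed number $T$ of rounds, server $i$ outputs $x_i\in X$. We measure the absolute error and the consensus error by
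$$\mathrm{AE}=\max_i\rho(f,x_i),\qquad \mathrm{CE}=\max_{i,i'}\|x_i-x_{i'}\|_2 .$$
A protocol *guarantees* a bound if the bound holds for every $\eta$-admissible instance and every allowed straggler pattern.

### A. Gradient Coding Scheme

In [1], workers send linear combinations of their partial gradients, and the sum is decoded from any $m-s$ messages. With $d\ge s+1$ copies, every server recovers $\nabla f$ in every iteration, so all servers can run the same deterministic method. This is the case $\lfloor s/d\rfloor=0$ of (1). Our lower bound allows arbitrary messages, so it covers every coding scheme and every use of stale gradients.

### B. Continuous Families of Solutions

A *family* is a continuous map $g:K\to\mathcal M$ on a compact polyhedron $K$. The *selection error* of order $r$ is
$$\epsilon_r=\sup_{\dim K\le r,\ g}\ \ \inf_{\sigma:K\to X\text{ continuous}}\ \ \max_{z\in K}\rho\big(g(z),\sigma(z)\big).\tag{4}$$
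It is nondecreasing in $r$ and does not involve the network. The value $\epsilon_0=\max_{g\in\mathcal M}\min_x\rho(g,x)$ is the error of a centralized solver.

## III. Main Algorithm: Straggler-Robust Selection (SRS)

The servers in SRS average neither gradients nor models. They average records of which data they have heard. These records stay in a cube of dimension at most $r$, and a continuous map turns them into models.

**Distribution of Load:** Each partition is stored on its own group of $d$ workers, so $m=pd$. Fix a finite $\eta$-net of $\mathcal L$ and a rule that assigns to each loss a nearest net point, called its *label*. Let $\mathcal A\subset\mathcal L$ be the finite set of averages of at most $p$ net points.

**Pull step:** In round 1, every worker sends the label of its partition to all servers. There are then two cases.

- If $\lfloor s/d\rfloor\le t$, the *sources* are the $J=p$ partitions, and round 2 is idle.
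- Otherwise the sources are the servers $1,\dots,t+1$, and $J=t+1$. Each takes as its label the average of the labels of the partitions it heard in round 1, and broadcasts it in round 2.

**Consensus step:** Each server repeatedly averages an array $y\in[0,1]^{J\times\mathcal A}$. A nonzero array represents the loss
$$F(y)=\frac{\sum_{j,a}y(j,a)\,a}{\sum_{j,a}y(j,a)}\in\mathcal L .$$

> **Algorithm 1: SRS, at server $i$**
>
> **Given:** a map $\sigma$ from arrays to $X$, fixed in Proposition 1.
>
> 1. Set $y_i(0)(j,a)=1$ if label $a$ was received from source $j$ in the pull step, and $0$ otherwise. (SRS-1)
> 2. For $k=1,\dots,T-2$: broadcast $y_i(k-1)$, and let $y_i(k)$ be the average of the arrays received on time, including its own. (SRS-2)
> 3. Output $x_i=\sigma\big(y_i(T-2)\big)$. (SRS-3)

Late messages are discarded throughout.

### A. Assumptions on the Losses and the Network

**Assumption 1 (Losses).**

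(a) $\mathcal L$ is compact and convex, with diameter $G$.

(b) $\rho$ is continuous on $\mathcal L\times X$. We fix a nondecreasing $\omega$ with $\omega(0^+)=0$ such that
$$|\rho(f,x)-\rho(f',x')|\le\omega\big(\|f-f'\|+\|x-x'\|_2\big).$$

(c) $\mathcal M$ is compact, and there is a continuous retraction $\pi$ onto $\mathcal M$ from a neighborhood of $\mathcal M$ in $\mathcal L$.

Part (c) holds whenever $\mathcal M$ is convex or is homeomorphic to a closed manifold, because such spaces are absolute neighborhood retracts [17].

**Assumption 2 (Stragglers and Bounded Delay).** In each round, an adversary selects at most $s$ workers and at most $t<n$ servers as stragglers. Each message that a straggler sends to another node in that round may be delayed by up to $H$ rounds. All other messages arrive in the round in which they are sent.

**Assumption 3 (Replication).** Each partition is assigned to at most $d$ workers, where $d\ge1$.

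## IV. Convergence Analysis

Throughout this section $r$ is given by (1).

### A. Convergence Results for SRS

We require that the partitions which can be hidden form a small fraction of the data:
$$p>\lfloor s/d\rfloor,\qquad G\lfloor s/d\rfloor\le\eta p.\tag{5}$$

**Lemma 1.** Let Assumptions 1–3 and (5) hold. In every run of SRS, all arrays $y_i(k)$ lie in one face $Q$ of $[0,1]^{J\times\mathcal A}$ with $\dim Q\le r$. The map $F$ is defined on $Q$ and satisfies $\|F(y)-f\|\le2\eta$ there. Moreover,
$$\max_{i,i'}\|y_i(k)-y_{i'}(k)\|_\infty\le(t/n)^k .$$

*Proof.* The proof is given in Appendix A. ∎

**Proposition 1.** Let Assumptions 1–3 hold, and let $\gamma>0$. There is $\eta>0$, depending only on the problem and on $\gamma$, with the following property. Whenever (5) holds, $\sigma$ can be chosen so that for every $T\ge2$ and every $H$, SRS guarantees
$$\mathrm{AE}\le\epsilon_r+\gamma,\qquad \mathrm{CE}\le\Lambda\,(t/n)^{T-2}.$$
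The constant $\Lambda$ does not depend on $T$ or $H$.

*Proof.* Choose $\zeta>0$ with $\omega(\zeta)\le\gamma/2$. By compactness, there is $\eta>0$ such that every $f'\in\mathcal L$ within $3\eta$ of $\mathcal M$ is in the domain of $\pi$ and satisfies $\|\pi(f')-f'\|+2\eta\le\zeta$.

Let $K$ be the union of the faces $Q$ of Lemma 1, over all admissible instances and all straggler patterns. There are finitely many faces, so $K$ is a compact polyhedron of dimension at most $r$. On $K$ we have $\operatorname{dist}(F(y),\mathcal M)\le3\eta$. Hence $g=\pi\circ F$ is a family.

By (4), some continuous $\sigma:K\to X$ has $\rho(g,\sigma)\le\epsilon_r+\gamma/4$ on $K$. Approximate it uniformly by a Lipschitz map and project onto $X$. This gives a map, again called $\sigma$, that is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$ and has $\rho(g,\sigma)\le\epsilon_r+\gamma/2$.

In any run, $\|g(y)-f\|\le\zeta$ for all $y\in Q$. Thus $\rho(f,\sigma(y))\le\epsilon_r+\gamma$ on $Q$. The bound on CE follows from Lemma 1. ∎

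**Remark 1.** If $n>2t$, Proposition 1 extends to the case where each receiver has its own set of stragglers, as in an asynchronous network with crashes. Let each server average exactly $n-t$ arrays. Two such averages share at least $n-2t$ terms, so the contraction factor is $t/(n-t)$.

Let $a_j$ be the label of source $j$. Every array satisfies $\sum_j(1-y(j,a_j))\le r$, so at most $r$ of the entries $y(j,a_j)$ are below $1/(r+1)$. Before (SRS-3), replace $y$ entrywise by $\min\{1,(r+1)y\}$. The result lies in a face with at most $r$ free entries, of the kind constructed in Appendix A. The proof then goes through with $K$ the union of all such faces.

### B. Limits for Any Protocol

The converse turns a protocol into a continuous choice of solutions. Let $K$ be a finite simplicial complex of dimension at most $r$, with vertex set $V$. We realize it as
$$K=\Big\{z\in[0,1]^V:\ \max_v z_v=1,\ \operatorname{supp}z\text{ is a simplex}\Big\}.$$
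The map $z\mapsto z/\sum_vz_v$ is a homeomorphism onto the usual realization. Each $z\in K$ has at most $r$ coordinates in $(0,1)$.

A *wall system* is a finite set of numbers $c\in(0,1)$, called walls. Each wall has *owners*, which are either one server or at most $d$ workers. A point $z$ *lies on* $c$ if $z_v=c$ for some $v$. Thus $z$ lies on at most $r$ walls.

**Lemma 2.** Let Assumptions 1–3 hold. Let $g:K\to\mathcal M$ be a family, $\theta>0$ and $T\le H$. There exist a wall system and, for each $z\in K$, an instance $(f^{(j)}_z)_j$ and an allowed $T$-round straggler pattern, such that:

(a) $f_z^{(j)}\in\mathcal M$ and $\|f^{(j)}_z-g(z)\|\le\theta$ for all $j$;

(b) under any deterministic protocol, the final state of a node is a locally constant function of $z$ at every point that lies on none of that node's walls.

*Proof.* The proof is given in Appendix B. ∎

**Proposition 2.** Let Assumptions 1–3 hold, with any placement and any $p$, and let $\eta,\delta>0$. If a deterministic protocol with $T\le H$ guarantees $\mathrm{AE}\le\epsilon$ and $\mathrm{CE}\le\delta$, then
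$$\epsilon\ge\epsilon_r-\omega(2\delta).$$

*Proof.* Fix a family $g$ of dimension at most $r$, and apply Lemma 2 with $\theta=\min\{\eta,\delta\}$. The objective $f_z$ of instance $z$ is within $\theta$ of $g(z)$, so the instance is admissible. Let $x_i(z)$ be the output of server $i$. Define
$$\psi_i(z)=\min\{|z_v-c|:\ v\in V,\ c\text{ is owned by server }i\},$$
with $\psi_i=1$ if the server owns no wall.

The function $\psi_i$ is continuous. The output $x_i$ is bounded, and it is locally constant wherever $\psi_i>0$. Hence $\psi_ix_i$ is continuous. At most $r\le t<n$ of the $\psi_i$ vanish at any point. Therefore
$$\sigma(z)=\frac{\sum_i\psi_i(z)x_i(z)}{\sum_i\psi_i(z)}$$
is a continuous map from $K$ to $X$.

All the outputs $x_i(z)$ belong to the same run, so $\|\sigma(z)-x_1(z)\|_2\le\delta$. It follows that
$$\rho(g(z),\sigma(z))\le\rho(f_z,x_1(z))+\omega(2\delta)\le\epsilon+\omega(2\delta).$$
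Taking the supremum over families completes the proof. ∎

**Theorem 1.** Let Assumptions 1–3 hold.

(a) If $\epsilon<\epsilon_r$, there is $\delta>0$ such that no deterministic protocol with $T\le H$ guarantees $\mathrm{AE}\le\epsilon$ and $\mathrm{CE}\le\delta$. This holds for every $H$, $p$, $\eta>0$ and placement.

(b) If $\epsilon>\epsilon_r$, there is $\eta>0$ such that, under (5) and for every $\delta>0$, SRS guarantees $\mathrm{AE}\le\epsilon$ and $\mathrm{CE}\le\delta$ in a number of rounds independent of $H$.

*Proof.* For (a), take $\delta$ with $\omega(2\delta)<\epsilon_r-\epsilon$ in Proposition 2. For (b), take $\gamma=\epsilon-\epsilon_r$ in Proposition 1. ∎

**Remark 2.** Suppose $\mathcal L$ contains $\lambda g$ for all $g\in\mathcal M$ and $0\le\lambda\le d+1$. Then part (a) holds for every placement with at most $pd$ copies in total, however uneven. Indeed, some $p'\ge p/(d+1)$ partitions have at most $d$ copies. Use the construction of Lemma 2 on these, multiply their losses by $p/p'$, and give all other partitions the zero loss.

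**Remark 3.** The runs in Lemma 2 do not depend on the protocol. For a fixed network, family and $\theta$, there are only $e^{O(T)}$ distinct ones. In the setting of part (a), choose a family whose selection error exceeds $\epsilon+\omega(2\delta)$. A randomized protocol fails on one of these runs for every value of its coins. Its worst-case failure probability is therefore at least $e^{-O(T)}$.

### C. Convex and General Nonconvex Losses

It remains to evaluate $\epsilon_r$. In the examples, $\mathcal L$ may be any compact convex set containing $\mathcal M$.

**Proposition 3.**

(a) If all functions in $\mathcal M$ are convex, then $\epsilon_r=0$ for every $r$.

(b) Let $X=[0,2\pi]$ and $\mathcal M=\{1-\cos(x-\vartheta):\vartheta\in\mathbb R\}\subset C^1(X)$. Then $\epsilon_0=0$, and $\epsilon_r=2$ for $r\ge1$. For the residual $|f'(x)|$, the corresponding values are $0$ and $1$.

*Proof.* (a) We use the partition-of-unity argument of selection theory [18]. Triangulate $K$ so finely that $g$ varies by at most $\gamma$ on each simplex. For each vertex $v$, let $x_v$ minimize $g(v)$. Then $x_v$ is $2\gamma$-optimal for $g(z)$ on every simplex containing $v$. Let $b_v(z)$ be the barycentric coordinates. By convexity, $\sigma(z)=\sum_vb_v(z)x_v$ is $2\gamma$-optimal for $g(z)$.

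(b) Every loss has a minimizer with zero derivative, so $\epsilon_0=0$. Now take $K=\mathbb R/2\pi\mathbb Z$ with the given family. For continuous $\sigma$, the function $\sigma(\vartheta)-\vartheta$ decreases by exactly $2\pi$ between $\vartheta=0$ and $\vartheta=2\pi$. It therefore takes every value modulo $2\pi$, including $\pi$ and $\pi/2$. These give the largest possible values of the two residuals. ∎

Convex problems thus tolerate any number of stragglers, subject to (5). In contrast, if $t\ge1$ and $s\ge d$, then servers that agree closely can be forced to output nearly a global maximizer of a cosine.

### D. Low-Rank Factorization

Let $h\ge q\ge1$ and $X=\{U\in\mathbb R^{D\times h}:\|U\|_{\rm op}\le1\}$. Let $\mathcal M$ consist of the losses
$$f_P(U)=\|UU^\top-P\|_F^2,$$
where $P$ is an orthogonal projector of rank $q$. The zeros of $f_P$ determine $P$. Hence $\mathcal M$ is homeomorphic to the Grassmannian $\mathrm{Gr}_q(\mathbb R^D)$, and Assumption 1(c) holds.

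**Theorem 2.** If $D\ge h+q$, then
$$\epsilon_r=\max\big\{c\in\{0,\dots,q\}:\ c\,(h-q+c)\le r\big\}.$$
In particular, $\epsilon_r=0$ if and only if $h\ge q+r$. For $h=q$, the error is $\min\{q,\lfloor\sqrt r\rfloor\}$.

*Proof.* The proof is given in Appendix C. ∎

The error counts the directions of $P$ that are lost. The expression $c(h-q+c)$ is the codimension of a degeneracy locus, and the lower bound is an instance of the Thom–Porteous obstruction [14].

### E. Ensembles of Arbitrary Models

Let $\Phi$ be a continuous map from a compact convex parameter set $X_0$ to a normed space of predictors. An ensemble consists of members $\xi_1,\dots,\xi_h\in X_0$ and a probability vector $\lambda\in\mathbb R^h$. These together form the point $x$. Suppose that every loss in $\mathcal M$ has the form
$$\ell\Big(\sum_{i=1}^h\lambda_i\Phi(\xi_i)\Big)\quad\text{with $\ell$ convex.}$$
Let $\rho$ be the positive part of the excess loss over the best single member.

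**Theorem 3.** If $h\ge r+1$, then $\epsilon_r=0$ for every such problem. If $1\le h\le r$, there is such a problem with $\epsilon_r=1$, which is the error of the zero predictor.

*Proof.* Let $h\ge r+1$. Triangulate $K$ so that $g$ varies by at most $\gamma$ on each simplex, and pass to the barycentric subdivision. Color each new vertex by one plus the dimension of the simplex that it represents. The vertices of any new simplex then have distinct colors in $\{1,\dots,r+1\}$.

For each vertex $v$, let $\xi_v$ be a best single member for $g(v)$. For $z\in K$, let $v_i$ be the vertex of color $i$ in the smallest simplex containing $z$, and let $b_i$ be its barycentric coordinate. Put $b_i=0$ if there is no such vertex. Fix $\xi^\circ\in X_0$ and $\tau=1/(2r+2)$, and set
$$\xi_i(z)=\xi^\circ+\min\{1,b_i/\tau\}\,(\xi_{v_i}-\xi^\circ),\qquad \lambda_i(z)=\frac{(b_i-\tau)_+}{\sum_{i'}(b_{i'}-\tau)_+}.$$
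The denominator is at least $1/2$, and both maps are continuous. Whenever $\lambda_i>0$, member $i$ equals $\xi_{v_i}$, which is within $2\gamma$ of the best single member for $g(z)$. Convexity of $\ell$ gives $\rho\le2\gamma$.

Now let $h\le r$. Take $X_0$ to be the unit ball of $\mathbb R^{h+1}$, $\Phi(\xi)=\xi\xi^\top$, and $\ell(Y)=\|Y-P\|_F^2$ with $P$ a projector of rank one. The ensemble predicts $UU^\top$, where $U$ has columns $\sqrt{\lambda_i}\,\xi_i$. This $U$ depends continuously on the ensemble and has $\|U\|_{\rm op}\le1$. Theorem 2 with $q=1$ gives $\epsilon_r\ge1$. The zero predictor attains this value. ∎

The condition $h\ge r+1$ says that either $h>t$ or (2) holds.

### F. Two-Layer ReLU Networks

We use the teacher–student model of [16]. The teacher is an unordered orthonormal set $\mathcal V$ of $q$ vectors in $\mathbb R^D$. The student has $h\ge q$ neurons $w_i$ in the unit ball. The loss is
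$$f_{\mathcal V}(w_1,\dots,w_h)=\mathbb E_{u\sim\mathcal N(0,I_D)}\Big(\sum_{i=1}^h\langle w_i,u\rangle_+-\sum_{v\in\mathcal V}\langle v,u\rangle_+\Big)^2 .$$

The zeros of this loss determine the teacher's function. The points where that function is not differentiable determine each $v$ up to sign, and its odd part $\frac12\sum_v\langle v,u\rangle$ fixes the signs. Hence $\mathcal M=\{f_{\mathcal V}\}$ is homeomorphic to the closed manifold of unordered orthonormal $q$-frames, and Assumption 1(c) holds.

**Theorem 4.** Let $h\ge q\ge2$ and $D\ge h+1$. If $h\ge q+r$, then $\epsilon_r=0$. If $h<q+r$, then $\epsilon_r\ge1/(196\pi)$.

*Proof.* The proof is given in Appendix D. ∎

The student can represent the teacher exactly as soon as $h=q$. The $r$ further neurons are needed only because the servers cannot agree on an ordering of the teacher's neurons. The count parallels the $q+t$ names used in asynchronous renaming [13].

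## V. Convergence Rate

Theorem 1 gives two regimes for the number of rounds.

**Corollary 1.** Let Assumptions 1–3 hold with the placement of Section III. Fix $\epsilon$, let $\eta$ be sufficiently small, and let (5) hold.

(a) If $\epsilon>\epsilon_r$ and $t\ge1$, then $\mathrm{AE}\le\epsilon$ and $\mathrm{CE}\le\delta$ are guaranteed after
$$2+\left\lceil\frac{\log\max\{1,\Lambda/\delta\}}{\log(n/t)}\right\rceil$$
rounds. If $t=0$, two rounds suffice.

(b) If $\epsilon_0<\epsilon<\epsilon_r$ and $\delta$ is sufficiently small, then the least number of rounds in which a deterministic protocol guarantees these bounds is exactly $H+1$.

*Proof.* Part (a) follows from Proposition 1. When $t=0$, the face $Q$ is a single point.

In part (b), Theorem 1(a) excludes $T\le H$. After $H+1$ rounds, every server has received every label sent in round 1, and so knows their average $\bar a$. Let all servers output the same minimizer of $\rho(\pi(\bar a),\cdot)$. Choose $\eta$ and $\zeta$ as in Proposition 1, for $\gamma=\epsilon-\epsilon_0$. Then $\|\pi(\bar a)-f\|\le\zeta$, so $\mathrm{AE}\le\epsilon$ and $\mathrm{CE}=0$. ∎

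## VI. Numerical Illustration

The table evaluates Theorems 2–4 for $s=12$, $t=6$ and $q=4$, with $D$ large enough. The entries are exact values of the formulas, and no simulation is involved.

| Copies $d$ | 1 | 2 | 3 | 4 | 6 | 12 | 13 |
|---|---|---|---|---|---|---|---|
| $r$ | 6 | 6 | 4 | 3 | 2 | 1 | 0 |
| Ensemble size needed in general | 7 | 7 | 5 | 4 | 3 | 2 | 1 |
| Columns or neurons needed | 10 | 10 | 8 | 7 | 6 | 5 | 4 |
| Directions lost with $h=4$ columns | 2 | 2 | 2 | 1 | 1 | 1 | 0 |
| Directions lost with $h=5$ columns | 2 | 2 | 1 | 1 | 1 | 0 | 0 |

Exact gradient coding needs 13 copies here. Three copies suffice for the ReLU problem if the width is doubled. Going from one copy to two gains nothing, because $t$ is then the limiting term in (1).

## VII. Conclusion

We have determined the worst-case error with which deterministic servers can agree on a model without waiting for stragglers, in the regime of small noise and a small straggling fraction. It is the selection error of order $\min\{t,\lfloor s/d\rfloor\}$. Convex problems can go beyond the gradient coding threshold, and general nonconvex problems cannot. For ensembles, factorizations and two-layer ReLU networks, we found the exact model size that compensates for missing replication.

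SRS sends quantized losses and uses an output map that may be expensive to compute. We leave open whether the same value of $r$ can be attained for heterogeneous data with polynomially many gradient queries.

## VIII. Appendix

### A. Proof of Lemma 1

The worker groups are disjoint. Hence at most $\lfloor s/d\rfloor$ partitions have all their workers straggling in round 1, and every other partition is heard by every server. If the sources are servers, at most $t$ of them straggle in round 2. In both cases, all but at most $r<J$ sources are heard by every server.

Let $a_j$ be the label of source $j$. Define $Q$ by $y(j,a)=0$ for $a\ne a_j$, and $y(j,a_j)=1$ for each source heard by every server. At most $r$ entries are free, and at least one entry equals 1. This face contains every $y_i(0)$. Since it is convex, it contains every $y_i(k)$.

Next consider any weighted average $b$ of the partition labels, with weights $y_j\in[0,1]$ satisfying $\sum_j(1-y_j)\le\lfloor s/d\rfloor$. The unweighted average can be written as $\bar a=(1-\alpha)b+\alpha b'$, where $b'\in\mathcal L$ and $\alpha\le\lfloor s/d\rfloor/p$. By (5), $\|\bar a-b\|\le\alpha G\le\eta$. Since $\|\bar a-f\|\le\eta$, we get $\|b-f\|\le2\eta$.

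If the sources are partitions, this applies directly to $b=F(y)$. If they are servers, it applies to each source label, and hence to their convex combination $F(y)$.

Finally, fix a consensus round and let $S$ be its set of nonstraggling servers, so that $|S|\ge n-t$. Every server gives each member of $S$ a weight of at least $1/n$. Thus
$$y_i(k)=\frac1n\sum_{l\in S}y_l(k-1)+\Big(1-\frac{|S|}n\Big)\tilde y_i,$$
where $\tilde y_i$ is in the convex hull of the previous arrays. The diameter therefore contracts by a factor $t/n$ in each round, and it is initially at most 1. ∎

### B. Proof of Lemma 2

*The instances.* Choose distinct offsets $o_1,\dots,o_p\in(0,1)$ and a positive integer $\nu$. Define
$$R_j(u)=\lfloor\nu u+o_j\rfloor/\nu .$$
This map fixes 0 and 1, and moves every point by less than $1/\nu$. Applied coordinatewise, it maps $K$ into $K$. Set $f_z^{(j)}=g(R_j(z))$. For large $\nu$, uniform continuity of $g$ gives (a).

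The jumps of $R_j$ lie in $(0,1)$, and different $j$ have different jumps. Declare these jumps to be walls, owned by the workers assigned partition $j$. The initial state of every node is then locally constant off its own walls.

*The straggler patterns.* We proceed by induction on the round. Suppose that after round $k$ every node's state is locally constant off its own walls. Choose $\beta>0$ so that the intervals $[c-\beta,c+\beta]$ around the current walls are disjoint and contained in $(0,1)$. Give each node $i$, whether server or worker, a distinct radius $\beta_i\in(0,\beta)$.

In round $k+1$ of run $z$, the message from node $i'$ to node $i\ne i'$ is delayed by $H$ rounds exactly when
$$|z_v-c|\le\beta_i\quad\text{for some }v\in V\text{ and some current wall }c\text{ owned by }i'.\tag{6}$$
Since $T\le H$, a delayed message does not arrive during the run.

This pattern is allowed. The point $z$ has at most $r$ coordinates in $(0,1)$, and each lies in at most one of the intervals. Every sender of a delayed message thus owns one of at most $r$ walls. These senders include at most $rd\le s$ workers and at most $r\le t$ servers.

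For every current wall $c$ and every node $i$, add the walls $c\pm\beta_i$, owned by $i$ alone. All walls remain distinct, so we again have a wall system.

Now suppose that $z$ lies on no old or new wall of node $i$. Then the following hold near $z$:

- The previous state of $i$ is constant, by the induction hypothesis.
- The set of senders satisfying (6) is constant, because no coordinate of $z$ equals any $c\pm\beta_i$.
- Every message delivered to $i$ is constant. Its sender does not satisfy (6), so $z$ lies on none of that sender's old walls.

Hence the new state of $i$ is constant near $z$. This completes the induction and proves (b).

Each round multiplies the number of walls by $2(n+m)+1$. The instance and the delays depend only on the position of each coordinate of $z$ relative to the final walls. This gives the count used in Remark 3. ∎

### C. Proof of Theorem 2

Write $c^*$ for the stated maximum.

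*Upper bound.* If $c^*=q$, take $\sigma=0$. Otherwise let $z\mapsto P(z)$ be a family with $\dim K\le r$. Interpolate it linearly on a fine triangulation, and take the projector onto the top $q$ eigenvectors. This changes the family arbitrarily little, so we may assume that it is smooth on each simplex.

For fixed $z$, the map $\Omega\mapsto P(z)\Omega$ sends $\mathbb R^{D\times h}$ linearly onto a copy of $\mathbb R^{q\times h}$. In that space, the matrices of rank $q-c$ form a submanifold of codimension $c(h-q+c)$. For $c>c^*$, this codimension exceeds $r$. Over each open simplex, the pairs $(z,\Omega)$ with $\operatorname{rank}P(z)\Omega=q-c$ therefore form a manifold of dimension less than $Dh$. Its projection to the space of $\Omega$ has measure zero.

We can thus fix $\Omega$ such that $B(z)=P(z)\Omega$ has rank at least $q-c^*$ for all $z$. By compactness, the $(q-c^*)$-th singular value of $B(z)$ is at least some $\kappa>0$ on $K$. Define
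$$\sigma(z)=\chi\big(B(z)B(z)^\top\big)B(z),\qquad\chi(\lambda)=\max\{\lambda,\kappa^2\}^{-1/2}.$$
This map is continuous. The matrix $\sigma\sigma^\top$ has its range inside that of $P(z)$. Its eigenvalues lie in $[0,1]$, and at least $q-c^*$ of them equal 1. Hence $\sigma(z)\in X$, and the loss is at most $c^*$.

*Lower bound.* Let $c=c^*\ge1$. Choose orthogonal subspaces $A,A'\subset\mathbb R^D$ of dimensions $h-q+2c$ and $q-c$. Their sum has dimension $h+c\le D$. Take $K=\mathrm{Gr}_c(A)$, a triangulable manifold of dimension $c(h-q+c)\le r$. Let $P(z)$ be the projector onto $z\oplus A'$.

Consider the closed manifold
$$Y=\{(z,S):\ z\in K,\ S\in\mathrm{Gr}_c(z\oplus A')\}.$$
Its dimension is $c(h-q+c)+c(q-c)=ch$. The vector bundle over $Y$ with fiber $\operatorname{Hom}(S,\mathbb R^h)$ also has rank $ch$. We use the following consequence of mod 2 intersection theory [19]: if a bundle whose rank equals the dimension of its closed base has a smooth section with exactly one zero, and that zero is transversal, then every continuous section has a zero.

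Fix $S_0\in K$ and a linear map $\Gamma:A\oplus A'\to\mathbb R^h$ with kernel $S_0$. The section $(z,S)\mapsto\Gamma|_S$ vanishes only when $S=S_0$, which forces $z=S_0$. Near this point, $z$ is the orthogonal projection of $S$ to $A$. So $S$ alone is a coordinate on $Y$, and it ranges over a neighborhood of $S_0$ in $\mathrm{Gr}_c(A\oplus A')$. Write $S$ as the graph of a linear map $M$ from $S_0$ to its orthogonal complement in $A\oplus A'$. The section becomes $M\mapsto\Gamma M$, a linear isomorphism. The zero is therefore transversal.

Now let $\sigma:K\to X$ be continuous. The section $\sigma(z)^\top|_S$ vanishes at some $(z,S)$. For $u\in S$ we then have $(\sigma\sigma^\top-P(z))u=-u$. Summing the squared norms over an orthonormal basis of $S$ shows that the loss is at least $c$. ∎

### D. Proof of Theorem 4

*Upper bound.* Let $\mathcal H$ be the space of nonnegative $h\times q$ matrices whose columns sum to 1 and whose rows have at most one nonzero entry. This is the complex $\operatorname{Hom}(K_q,K_h)$ associated with two complete graphs. By Babson and Kozlov [15, Proposition 4.5], it is homotopy equivalent to a wedge of spheres of dimension $h-q$. It is also nonempty. So for $1\le j\le h-q$, every map $S^{j-1}\to\mathcal H$ extends over the $j$-ball.

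Let $z\mapsto\mathcal V(z)$ be a family with $\dim K\le r\le h-q$. We construct continuously varying matrices $(\alpha_{iv}(z))$ of the above kind, with columns indexed by $v\in\mathcal V(z)$. Choose them arbitrarily at the vertices, and extend them one simplex at a time, in order of dimension.

Over a closed simplex, the elements of $\mathcal V(z)$ can be ordered continuously, because ordered frames form a covering space of unordered frames. The values already chosen on the boundary then define a map from a sphere to $\mathcal H$. That map extends over the simplex.

Set $w_i(z)=\sum_v\alpha_{iv}(z)\,v$. Each $w_i$ is a multiple of at most one teacher neuron, with coefficient in $[0,1]$, and the coefficients of each teacher neuron sum to 1. By positive homogeneity, the loss is zero.

*A test for small loss.* We claim that if the loss is below $1/(196\pi)$, then for each $v\in\mathcal V$ some $w_i$ satisfies
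$$2\langle w_i,v\rangle^2>\|w_i\|_2^2.\tag{7}$$

Let $e_k$ be the orthonormal Hermite polynomials, and let $c_k=\mathbb E[u_+e_k(u)]$ for a standard normal $u$. Direct integration gives $c_2^2=1/(4\pi)$ and $c_4^2=1/(48\pi)$. For unit vectors $w$ and $v$, we have
$$\mathbb E\big[\langle w,u\rangle_+\,e_k(\langle v,u\rangle)\big]=c_k\langle w,v\rangle^k.$$
Put
$$\mu_k=\sum_{i:\,w_i\ne0}\|w_i\|_2\,\big\langle w_i/\|w_i\|_2,\ v\big\rangle^k .$$
The corresponding sum for the teacher equals 1. Bessel's inequality therefore gives
$$f_{\mathcal V}\ge\frac{(\mu_2-1)^2}{4\pi}+\frac{(\mu_4-1)^2}{48\pi}.$$
If (7) fails for every $i$, then $\mu_4\le\mu_2/2$. Hence $(1-\mu_4)+\frac12(\mu_2-1)\ge\frac12$. By Cauchy–Schwarz, $\frac14\le(48\pi+\pi)f_{\mathcal V}$. This proves the claim.

*Lower bound.* Suppose $h<q+r$, and put $b=h-q+1\le r$. Since $D\ge h+1=b+q$, we can choose a subspace $\mathbb R^{b+1}\subset\mathbb R^D$ and orthonormal vectors $v_0,v_3,\dots,v_q$ orthogonal to it. For $z\in S^b\subset\mathbb R^{b+1}$, set
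$$v_1(z)=\frac{v_0+z}{\sqrt2},\qquad v_2(z)=\frac{v_0-z}{\sqrt2},\qquad\mathcal V(z)=\{v_1(z),v_2(z),v_3,\dots,v_q\}.$$
Since $\mathcal V(-z)=\mathcal V(z)$, this defines a family on the projective space $\mathbb{RP}^b$.

Suppose that a continuous choice of students on $\mathbb{RP}^b$ has loss below $1/(196\pi)$ everywhere. Regard the $w_i$ as even functions on $S^b$, and form the $h\times q$ matrix with entries
$$\big(2\langle w_i,v_l\rangle^2-\|w_i\|_2^2\big)_+ .$$
Each row has at most one nonzero entry, because the $v_l$ are orthonormal. Each column is nonzero, by (7). Normalizing the columns gives a continuous map $\alpha:S^b\to\mathcal H$. Replacing $z$ by $-z$ exchanges its first two columns.

The vector with entries $\phi_i=\alpha_{i1}-\alpha_{i2}$ is therefore an odd function of $z$. It is nonzero, and its entries sum to zero. The other $q-2$ columns occupy at least $q-2$ rows, so $\phi$ has at most $h-q+2=b+1$ nonzero entries.

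A Vandermonde matrix with $b+1$ distinct nodes is invertible. Hence the sums $\sum_i i^k\phi_i$ for $k=0,\dots,b$ cannot all vanish. The sum for $k=0$ does vanish, so
$$z\longmapsto\Big(\sum_{i=1}^h i^k\phi_i(z)\Big)_{k=1}^{b}$$
is a continuous odd map from $S^b$ to $\mathbb R^b$ with no zero. The Borsuk–Ulam theorem [20] says that no such map exists. Therefore $\epsilon_r\ge1/(196\pi)$. ∎
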